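# Tight Audit Budgets for Bandits with Selectively Verified Feedback: Class Size versus Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with selectively verified feedback, a purchased outcome is informative only if the diagnostic state lies in an unknown member of a known class of sets. For rank-$d$ signed-coordinate signals of strength $\Delta$ and sets of mass $1/\tau$, Wu (2026) showed that order $d\tau/\Delta^2$ audits can be necessary. The corresponding upper bound has an extra logarithm of the class size, and one very large class needs order $d\tau^2/\Delta^2$. We determine the worst case between these scales. For classes of $N$ sets and all horizons $T$ above a polynomial threshold, the budget needed to remove a fixed fraction of the trivial regret is
$$
\Theta\left(\frac{d\tau}{\Delta^2}\min\left\{\tau,\ \log\left(2+\frac{N}{\tau\log T}\right)\right\}\right).
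$$
The lower bound uses an explicit class and covers all adaptive policies. The upper bound holds for every class and does not need any state to repeat. When the logarithm diverges but is $o(\tau)$, we also find the leading constant and the whole limiting regret curve, which is a staircase with $d$ steps. For large classes in this regime, Wu's budget can be divided by a factor between $4$ and $4.19$, depending on $\Delta$, and no further.

## 1 Introduction

Selective verification models an AI system whose outputs are cheap to categorize and expensive to assess. In the formulation of Wu [16], a learner deploys an action, sees a diagnostic state, and decides whether to buy the trusted outcome. The outcome depends on the action only inside a reliable set of states, which is one of $N$ known candidates.

For the signed-coordinate kernel, the fixed design of [16] succeeds with $2d\tau^\star\Delta^{-2}\log(4dNT)$ audits, where $\tau^\star$ is the fractional hitting number of the class. The converse in [16] has order $d\tau^\star/\Delta^2$. The logarithm between them can hide a polynomial factor, since the class of all sets of a given size needs order $d(\tau^\star)^2/\Delta^2$ audits. We ask how much of $\log N$ an adaptive policy can avoid.

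The answer depends on the horizon, because a learner with more rounds can be more selective about the states it audits. For example, suppose a diagnostic lists $D$ attributes with $\tau$ values each, and the reliable set fixes one attribute at one value. We show that waiting removes the logarithm for this class only when $T$ is exponential in $D$. We also show that no class with as many sets of the same mass is harder, up to constants.

We prove three results.

- **A policy for every class.** Theorem 1 replaces $\log N$ by $\log(2+N/(\tau\log T))$. Its main step doubles the sampling mass of the unknown reliable set without identifying that set.
- **A matching adaptive converse.** Theorem 2 shows that the attribute class requires this budget, up to the quadratic ceiling. Theorem 3 combines the bounds, with no logarithmic gap in $N,\tau,T,d$ or $\Delta$.
- **An exact regret curve.** Theorem 4 identifies a critical number of audits per coordinate. Each complete block of that size removes a fraction $1/d$ of the regret, and an incomplete block asymptotically removes none.

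## 2 Related work

**Selective verification.** The model, the two audit scales, and the use of rejection sampling after the state arrives come from [16]. We use its converse when $N/(\tau\log T)$ is bounded. Its quadratic lower bound relies on exchangeability of unseen states and uses at least $\tau^{8T^2/\tau}$ sets. Camilleri et al. [13] study the tradeoff between labels and time for linear best-arm identification, where there is no latent reliable set.

**Active testing and unlabeled data.** The closest precedent for our converse is due to Balcan et al. [6], who show that testing dictators on $n$ variables from a polynomial pool takes $\Omega(\log n)$ labels. Alon, Hod, and Weinstein [9] extend this to $k$-linear functions and to pools of size up to $2^{n^{1/(7k)}}$. Our hard class is a sparse, noisy analogue of dictators. The proof in [9] takes a union bound over all small query sets. We control one round at a time, which gives the joint dependence on sparsity, noise, and horizon. Related limits on unlabeled data are known for halfspaces [15, 17]. These works treat particular classes, whereas our upper bound covers all finite set systems.

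**Mixture detection.** Finding a biased coin of prevalence $1/\tau$ takes order $\tau/\Delta^2$ flips when coins can be flipped repeatedly [7, 8]. With few flips per coin, the cost is quadratic in $\tau$ [10]. Our policy reaches the linear rate even when states do not recur. Its repeated screening follows distilled sensing [5]. Our converse is a truncated second-moment argument [2], and each step of the regret curve is an all-or-nothing transition in the spirit of [11].

**Resampling and measure decomposition.** The doubling step combines Wright–Fisher selection [3] with the fact that conditioning an i.i.d. sample on limited information changes each marginal little [1]. Its posterior martingale is related to entropy-efficient stochastic localization [12, 14]. These ingredients are known. Our use of them is to steer a sampling law with noisy audits while keeping its density bounded.

## 3 Problem formulation

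### 3.1 Protocol and objective

A reliability system $\mathfrak C$ consists of a finite set $\mathcal S$, a fully supported law $\mu$, and sets $\{C_h:h\in\mathcal H\}$ with $\mu(C_h)=\rho>0$. Actions are pairs $(i,a)\in[d]\times\{\pm1\}$, and $0<\Delta\le1/4$.

In round $t\le T$, the learner plays $(I_t,a_t)$, sees an independent state $S_t\sim\mu$, and may then audit. In environment $(h,J,\theta)\in\mathcal H\times[d]\times\{\pm1\}$, an audit returns a fresh outcome
$$
Y_t\sim\operatorname{Bern}\bigl(\tfrac12+\Delta\theta a_t\mathbf 1\{I_t=J,\ S_t\in C_h\}\bigr).
$$
The learner knows everything except the environment and may audit at most $M$ times on every path. Its regret is
$$
R_T=\rho\Delta\sum_{t=1}^T\bigl(1-\theta a_t\mathbf 1\{I_t=J\}\bigr)\in[0,2\rho\Delta T].\tag{1}
$$
This is the signed-coordinate model of [16]. Playing random signs has expected regret $\rho\Delta T$, so we normalize:
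$$
\bar R(\mathfrak C,M)=\frac1{\rho\Delta T}\inf_{\text{policies}}\ \max_{h,J,\theta}\mathbb E[R_T]\in[0,1].
$$
The fractional hitting number $\tau^\star$ is the least $\tau$ for which some law $p$ has $p(C_h)\ge1/\tau$ for all $h$. Theorem 2 of [16], specialized to this model, states that
$$
\bar R(\mathfrak C,M)\ge1-4\Delta\sqrt{M/(3d\tau^\star)}.\tag{2}
$$

### 3.2 Worst-case audit complexity

For integers $N\ge\tau\ge2$, let $\bar R_{N,\tau}(M)$ be the supremum of $\bar R(\mathfrak C,M)$ over systems with $|\mathcal H|\le N$ and $\rho=1/\tau$. All such systems have $\tau^\star\le\tau$. Define
$$
M_\varepsilon=\min\{M:\bar R_{N,\tau}(M)\le\varepsilon\},\qquad K=\frac{N}{\tau\log T}.
$$
Logarithms are natural, $[x]_+=\max\{x,0\}$, and $\log_+x=[\log x]_+$.

For $Y\sim\operatorname{Bern}(\frac12+\Delta)$, let $\kappa$ and $v$ be the mean and variance of $\log(1+2\Delta(2Y-1))$. Thus $\kappa=\operatorname{KL}(\operatorname{Bern}(\frac12+\Delta)\,\|\operatorname{Bern}(\frac12))$. Pinsker's inequality, the $\chi^2$ bound, and $\log\frac{1+2\Delta}{1-2\Delta}\le4\Delta\log3$ give
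$$
2\Delta^2\le\kappa\le4\Delta^2\le\tfrac14,\qquad v\le3\kappa.\tag{3}
$$

## 4 Selective Verification by Screening and Doubling

### 4.1 Queries and screening

Fix a law $p$ with $p(C_h)\ge1/\tau$ for all $h$. Put $\chi=\max_sp(s)/\mu(s)$, and choose a selectivity parameter $\Gamma\ge\max\{\tau,3\}$.

For a fixed action, a *query* from a subprobability measure $\pi\le\Gamma p$ works as follows. With probability $1-\pi(\mathcal S)$ it is void. Otherwise the learner repeats the action, accepts state $s$ with probability $\pi(s)/(\chi\Gamma\mu(s))$, and audits the first accepted state. A query therefore audits $s$ with probability $\pi(s)$ and lasts at most $\chi\Gamma$ rounds in expectation.

Call the action $(J,\theta)$ *positive*. Every other action has mean at most $1/2$ in every state and is called *nonpositive*. We build a test that distinguishes these two cases. Its first component shrinks the class.

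**Proposition 1 (Screening).** *Fix a family $\mathcal F$ of sets, a law $\nu$, and parameters $r>0$, $\Lambda\ge1$, $\gamma\in(0,1]$, $\delta\in(0,1)$. Obtain pairs $(S_i,Y_i)$ from*
$$
n=\left\lceil\frac1{r\kappa}\left((1+\gamma)\log\frac\Lambda\delta+\frac{16}{\gamma^2\delta}\right)\right\rceil
$$
*queries from $\nu$. Retain each $C\in\mathcal F$ for which*
$$
L_C:=\prod_{i\le n}\bigl(1+2\Delta(2Y_i-1)\mathbf 1\{S_i\in C\}\bigr)\ge\Lambda/\delta .
$$
*For a nonpositive action, more than $|\mathcal F|/\Lambda$ sets are retained with probability at most $\delta$. For the positive action, if the true set satisfies $C_h\in\mathcal F$ and $\nu(C_h)\ge r$, it is retained with probability at least $1-\delta$.*

The proof is in Appendix A.1. We write $\mathrm{Screen}(\nu,r,\Lambda,\gamma,\delta)$ for this update of $\mathcal F$.

We also use a test $\mathrm{Pool}(\nu,r,\delta)$. It makes $\lceil2\log(1/\delta)/(r\Delta)^2\rceil$ queries from $\nu$ and accepts if the mean outcome exceeds $1/2+r\Delta/2$. By Hoeffding's inequality, it accepts a nonpositive action with probability at most $\delta$. If $\nu(C_h)\ge r$, it rejects the positive action with probability at most $\delta$.

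### 4.2 Doubling the mass of an unknown set

The second component improves the sampling law. Its audit cost does not depend on the size of the class, which affects only the density bound.

**Proposition 2 (Doubling).** *There are absolute constants $r_0\in(0,1/2)$ and $c\ge1$ with the following property. Given a law $\nu$, a nonempty family $\mathcal F$, $r\in(0,r_0]$, and $\delta\in(0,1/2]$, put*
$$
\eta=e^{-c/\delta^2},\qquad \Phi=\eta^{-2}\exp(r|\mathcal F|/\eta).
$$
*A procedure $\mathrm{Double}(\nu,\mathcal F,r,\delta)$ makes at most $c/(\delta r\Delta^2)$ queries, each from a measure at most $\Phi\nu$, and returns a law $\nu'\le\Phi\nu$. For the positive action, if $C_h\in\mathcal F$ and $\nu(C_h)\ge r$, then $\nu'(C_h)\ge2r$ with probability at least $1-\delta$.*

The procedure evolves a population of states in which an outcome $Y=1$ earns a place in the next generation. Copying those states would require waiting for them to recur. Instead, the procedure remembers only a rounded count of the population in each candidate set, and samples from the conditional law given these counts. This preserves the selective advantage of the true set, while the low entropy of the counts limits the change in density. Appendix A.2 gives the construction and proof.

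### 4.3 Finite-time regret for every class

The test alternates the two components. Screening keeps the density of the next doubling step small, and doubling halves the audit scale of the next screening step. Put
$$
N_0=\tau\log\Gamma,\quad r_j=\frac{2^{j-1}}\tau,\quad\delta_j=\frac\delta{j^2},\quad\eta_j=e^{-c/\delta_j^2},\quad N_j=\eta_j^8N_{j-1}.
$$

---

**Algorithm 1** `Screen-and-Double` (one action, parameters $\gamma,\delta$)

1. Set $\nu\gets p$ and $\mathcal F\gets\{C_h:h\in\mathcal H\}$.
2. If $|\mathcal H|>N_0$, run $\mathrm{Screen}(p,1/\tau,|\mathcal H|/N_0,\gamma,\delta)$, and **accept** if more than $N_0$ sets remain.
3. For $j=1,2,\ldots$, while $r_j\le r_0$:
   - Run $\mathrm{Screen}(\nu,r_j,\eta_j^{-8},1,\delta_j)$.
   - **Accept** if $|\mathcal F|>N_j$, and **reject** if $\mathcal F$ is empty.
   - Otherwise set $\nu\gets\mathrm{Double}(\nu,\mathcal F,r_j,\delta_j)$.
4. Return the verdict of $\mathrm{Pool}(\nu,r_0,\delta)$.

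---

An unusually large surviving family is itself evidence of a positive action. For this reason the test needs no assumption on how the sets overlap.

**Theorem 1 (Achievable budget).** *For each $\gamma\in(0,1/10]$ there is a constant $c_\gamma\ge1$ such that the following holds for every reliability system and all $p,\tau,\Gamma$ as above. Let*
$$
m=\frac\tau\kappa\min\left\{(1+3\gamma)\log_+\frac{|\mathcal H|}{\tau\log\Gamma}+c_\gamma,\ \ c_\gamma\tau\right\}.
$$
*For every $q\in\{0,\ldots,d\}$, some policy uses at most $qm$ audits on every path and satisfies*
$$
\max_{h,J,\theta}\mathbb E[R_T]\le\rho\Delta T\left(1-\frac qd+6\gamma\right)+2\rho\Delta\,qm\chi\Gamma .
$$

Appendix A.3 proves this by testing $q$ random coordinates. One may take $\tau=\tau^\star$ with an optimal hitting law $p$. For the worst case we take $p=\mu$ and $\Gamma=\sqrt T$.

## 5 Adaptive limits and the worst-case frontier

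### 5.1 A converse for attribute classes

The *attribute system* $\mathfrak A_{D,\tau}$ has the uniform law on $\mathcal S=[\tau]^D$ and the $D\tau$ sets
$$
C_{(j,u)}=\{s:s(j)=u\},\qquad j\in[D],\ u\in[\tau].
$$
Each set has mass $1/\tau$, and the $\tau$ sets of one attribute are disjoint. Hence $\tau^\star=\tau$.

**Theorem 2 (Adaptive converse).** *For each $\gamma\in(0,1/10]$ there is a constant $K_\gamma\ge2$ with the following property. Suppose that $T\ge2$, that $K_0:=D/\log T\ge K_\gamma$, and that*
$$
0<m\le\min\left\{(1-6\gamma)\frac{\tau\log K_0}\kappa,\ \frac{\gamma^2\tau^2}{32\Delta^2}\right\}.
$$
*Then, for every $M$,*
$$
\bar R(\mathfrak A_{D,\tau},M)\ge1-\frac{\lfloor M/m\rfloor}d-4\gamma .
$$

The reason is that, while likelihood ratios stay well below $K_0$, every arriving state covers at most about a $1/\tau$ share of their total weight. The choice of which states to audit then cannot speed up the true ratio, whose logarithm grows by about $\kappa/\tau$ per audit. Appendix A.4 gives the proof.

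### 5.2 Matching rates and the regret staircase

**Theorem 3 (Worst-case audit complexity).** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon\ge1$ such that, for all $N\ge\tau\ge2$, all $d$ and $\Delta$, and all $T\ge c_\varepsilon(d\tau^2/\Delta^2)^2$,*
$$
c_\varepsilon^{-1}\Psi\le M_\varepsilon\le c_\varepsilon\Psi,\qquad\Psi=\frac{d\tau}{\Delta^2}\min\{\tau,\log(2+K)\}.
$$

**Theorem 4 (Exact regret curve).** *Take any sequence of parameters $(N,\tau,T,d,\Delta)$ with $T\ge(d\tau^2/\Delta^2)^2$, $K\to\infty$, and $\log K=o(\tau)$. Put*
$$
m_\star=\frac\tau\kappa\log\frac N{\tau\log T}.
$$
*For each $\varepsilon\in(0,1)$, the following bounds eventually hold simultaneously for all $M$:*
$$
\left[1-\frac1d\left\lfloor\frac{(1+\varepsilon)M}{m_\star}\right\rfloor\right]_+-\varepsilon\ \le\ \bar R_{N,\tau}(M)\ \le\ \left[1-\frac1d\left\lfloor\frac{(1-\varepsilon)M}{m_\star}\right\rfloor\right]_++\varepsilon .
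$$
*In particular, if $d$ is fixed and $M/m_\star\to x$ for a noninteger $x$, then $\bar R_{N,\tau}(M)\to[1-\lfloor x\rfloor/d]_+$.*

The attribute system attains both lower bounds. See Appendix A.5.

### 5.3 Consequences and scope

**How far the fixed-design budget can be improved.** In Theorem 4, suppose also that $\log(d\tau T)=o(\log N)$. The threshold for regret $o(\rho\Delta T)$ is then $dm_\star\sim d\tau\log N/\kappa$. The sufficient budget $2d\tau\Delta^{-2}\log(4dNT)$ of [16, Theorem 1] exceeds it by the asymptotic factor $2\kappa/\Delta^2\in[4,4.19]$. Thus the factor $\log|\mathcal H|$ is necessary even for adaptive policies, and it multiplies both $d$ and $\tau^\star$.

**Between structured and diffuse reliability.** For $0<\alpha\le1$, taking $N=\lceil\tau e^{\tau^\alpha}\log T\rceil$ gives the scale $d\tau^{1+\alpha}/\Delta^2$. Every exponent between the two scales of [16] therefore occurs. As $\tau\to\infty$, the number of sets needed to force the quadratic scale is $e^{\Theta(\tau)}\log T$.

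**The value of waiting.** Order $d\tau/\Delta^2$ audits suffice for all classes exactly when $\log T=\Omega(N/\tau)$. This threshold comes before states begin to repeat. If $D=\lceil\log T\rceil$ and $\tau\ge21$, the attribute system has at least $T^3$ equally likely states, yet its audit scale is linear in $\tau$.

**Scope.** The upper bounds concern signed-coordinate signals, known $\Delta$, and regret that is a fixed fraction of $\rho\Delta T$. We do not optimize the dependence on that fraction. The doubling step has very large constants and computes conditional laws by enumeration, so Theorem 1 is an information-theoretic guarantee.

## A Proofs

### A.1 Proof of Proposition 1

For a nonpositive action, the factors of $L_C$ are independent, nonnegative, and have mean at most one. Each set is thus retained with probability at most $\delta/\Lambda$. Markov's inequality for the number retained proves the first claim.

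For the positive action, put $y=n\nu(C_h)\kappa$. By (3), $\log L_{C_h}$ has mean $y$ and variance at most $n\nu(C_h)(v+\kappa^2)\le4y$. The choice of $n$ gives $y-\log(\Lambda/\delta)\ge\gamma y/2$ and $y\ge16/(\gamma^2\delta)$. Chebyshev's inequality bounds the failure probability by $16/(\gamma^2y)\le\delta$. $\square$

### A.2 Proof of Proposition 2

Set
$$
A=e^{200},\quad r_0=\frac1{2A},\quad G=\left\lceil\frac{96}\Delta\right\rceil,\quad n=\left\lceil\frac{40AG}{\delta r}\right\rceil,\quad\sigma=\sqrt{\frac{nr}{512A}},\quad\ell=1+\frac{r|\mathcal F|}\eta .
$$
Then $96\le\Delta G\le97$ and $Gn\le c_1/(\delta r\Delta^2)$, where $c_1=41\cdot97^2A$. The constant $c\ge c_1$ is fixed at the end of the proof. Here $t$ indexes generations.

**The resampling process.** Start from $\nu_0=\nu$. Define the increasing overflow sets
$$
O_t=\Bigl\{s:\max_{u\le t}\nu_u(s)>e^\ell\nu(s)\Bigr\}.
$$
In generation $t=0,\ldots,G-1$, produce $V_1,\ldots,V_n$ by independent repetitions of two steps.

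1. Query from $\nu_t\mathbf 1_{O_t^c}$ to obtain $(S,Y)$. If the query is void, instead draw $S\sim\nu_t(\cdot\mid O_t)$ and a fair bit $Y$ internally. Overall, $S\sim\nu_t$.
2. If $Y=1$, let $V_i=S$. Otherwise draw $V_i\sim\nu_t$ internally.

For $C\in\mathcal F$, put $Z_C=\sum_i\mathbf 1\{V_i\in C\}$. Record the summary
$$
W=\bigl(\lfloor Z_C/\sigma\rfloor:\ C\in\mathcal F,\ \nu_t(C)\le Ar\bigr).
$$
Let $\nu_{t+1}$ be the conditional law of $V_1$ given the observed value of $W$, computed under $(V_1,\ldots,V_n)\sim\nu_t^{\otimes n}$.

Let $\mathcal G_t$ be generated by the variables $V_i$ of the generations before $t$. Write $P_0$ for the law of the process when every outcome is fair. Under $P_0$ and given $\mathcal G_t$, the new population has law $\nu_t^{\otimes n}$. Hence $\nu_t(s)$ is a $P_0$-martingale for each $s$.

**Entropy cost.** Work under $P_0$, conditionally on $\mathcal G_t$. Comparison with the law $\frac13 2^{-|k-k_0|}$ on the integers shows that an integer variable $X$ has entropy at most $\log3+(\log2)\mathbb E|X-k_0|$. For a recorded coordinate $X=\lfloor Z_C/\sigma\rfloor$, take $k_0=\lfloor n\nu_t(C)/\sigma\rfloor$. Then
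$$
\mathbb E_0|X-k_0|\le1+\sqrt{nAr}/\sigma\le1+23A .
$$
It follows that $H(W)\le20A|\mathcal F|$. The $V_i$ are independent and $W$ is symmetric in them, so
$$
\mathbb E_0[\operatorname{KL}(\nu_{t+1}\|\nu_t)\mid\mathcal G_t]=I(V_1;W)=\frac1n\sum_iI(V_i;W)\le\frac{H(W)}n .
$$
The martingale property gives $\mathbb E_0\operatorname{KL}(\nu_{t+1}\|\nu)=\mathbb E_0\operatorname{KL}(\nu_{t+1}\|\nu_t)+\mathbb E_0\operatorname{KL}(\nu_t\|\nu)$. Summing over $t$ yields
$$
\mathbb E_0\operatorname{KL}(\nu_G\|\nu)\le20AG|\mathcal F|/n\le r|\mathcal F|.\tag{4}
$$

**Overflow mass.** Define
$$
\beta(s)=\mathbb E_0[\nu_G(s)\mathbf 1\{s\in O_G\}]\le\nu(s).
$$
This measure depends only on the inputs, so the learner can compute it without audits.

The convex function $\phi(x)=x\log x-x+1$ is nonnegative, and $\phi(x)\ge(\ell-1)x$ for $x\ge e^\ell$. For $s$ in the support of $\nu$, let $X_s$ be the value of the martingale $\nu_t(s)/\nu(s)$ when it first exceeds $e^\ell$, or at time $G$ if it never does. Optional stopping and Jensen's inequality give
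$$
\frac{\beta(s)}{\nu(s)}=\mathbb E_0[X_s\mathbf 1\{X_s>e^\ell\}]\le\frac{\mathbb E_0\phi(X_s)}{\ell-1}\le\frac{\mathbb E_0\phi(\nu_G(s)/\nu(s))}{\ell-1}.
$$
Multiplying by $\nu(s)$, summing, and applying (4) shows that $\beta(\mathcal S)\le\eta$.

**The output.** Return
$$
\nu'=\tfrac13\nu_G\mathbf 1_{O_G^c}+\tfrac1{3\eta}\beta+a\nu,\tag{5}
$$
where $a\in[1/3,1]$ makes the total mass one. Every queried measure is at most $e^\ell\nu\le\Phi\nu$. Since $e^\ell\ge e$ and $1/\eta\ge e$, we also have $\nu'\le e^\ell\eta^{-1}\nu\le\Phi\nu$. These bounds and the query count $Gn$ hold on every path.

Now let the action be positive. Write $P_1$ for the law of the process and put $C=C_h$. If $\nu(C)\ge6r$ or $\beta(C)\ge6\eta r$, then (5) already gives $\nu'(C)\ge2r$. We may therefore assume
$$
r\le\nu(C)<6r,\qquad\beta(C)<6\eta r.\tag{6}
$$
It suffices to show that $\nu_G(C\setminus O_G)\ge6r$ with $P_1$-probability at least $1-\delta$.

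**Selection drift.** Put
$$
x_t=\nu_t(C),\qquad y_t=\nu_t(C\cap O_t),\qquad g_t=x_t-y_t .
$$
Let $\zeta$ be the first $t\le G$ with $x_t\notin[r/2,Ar]$ or $y_t>r/4$, and let $\zeta=G$ if there is none.

Condition on $\mathcal G_t$ with $t<\zeta$. Then $C$ is recorded in $W$, and $r/4\le g_t\le x_t\le Ar\le1/2$. Under $P_1$, the $V_i$ are i.i.d. with law
$$
\nu_t^+(s)=\nu_t(s)\bigl[1+\Delta(\mathbf 1\{s\in C\setminus O_t\}-g_t)\bigr].
$$
Consequently
$$
\mathbb E_1[Z_C/n]=x_t+\Delta g_t(1-x_t),\qquad\operatorname{KL}(\nu_t^+\|\nu_t)\le\chi^2(\nu_t^+\|\nu_t)\le\Delta^2Ar.\tag{7}
$$
Exchangeability gives $x_{t+1}=\mathbb E_0[Z_C\mid W]/n$. The rounding error $U=x_{t+1}-Z_C/n$ thus satisfies $\mathbb E_0U=0$. It also satisfies $|U|\le\sigma/n$, because $W$ confines $Z_C$ to an interval of length $\sigma$. Pinsker's inequality and (7) imply
$$
|\mathbb E_1U|\le\frac{2\sigma}n\sqrt{\frac{n\Delta^2Ar}2}=\frac{\Delta r}{16}.
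$$
Therefore, on $\{t<\zeta\}$,
$$
\frac{\Delta r}{16}\le\mathbb E_1[x_{t+1}-x_t\mid\mathcal G_t]\le2\Delta x_t,\qquad\operatorname{Var}_1(x_{t+1}\mid\mathcal G_t)\le\frac{4Ar}n+\frac{2\sigma^2}{n^2}\le\frac{5Ar}n.
$$
By the martingale maximal inequality, the martingale part of $x_{t\wedge\zeta}-x_0$ stays within $r/2$ of zero except with probability $20AG/(nr)\le\delta/2$. On that event, for all $t\le\zeta$,
$$
\frac r2+\frac{t\Delta r}{16}\le x_t\le7r+2\Delta\sum_{u<t}x_u.\tag{8}
$$
Induction on the upper bound gives $x_t\le7r(1+2\Delta)^t\le7e^{194}r\le Ar$. If also $y_\zeta\le r/4$, neither stopping condition occurs. Then $\zeta=G$, and (8) yields $g_G\ge r/2+6r-r/4\ge6r$.

**Overflow under the signal.** It remains to bound the probability of $E=\{y_\zeta>r/4\}$. Because the sets $O_t$ increase, $y_t$ is a nonnegative $P_0$-submartingale, and $\mathbb E_0y_G=\beta(C)$. Doob's inequality and (6) give $P_0(E)\le24\eta$.

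By (7) and the chain rule, the divergence $\operatorname{KL}(P_1\|P_0)$ on $\mathcal G_\zeta$ is at most $Gn\Delta^2Ar\le c_1A/\delta$. Data processing to $E\in\mathcal G_\zeta$ gives
$$
P_1(E)\le\frac{c_1A/\delta+\log2}{\log(1/(24\eta))}=\frac{c_1A/\delta+\log2}{c/\delta^2-\log24}\le\frac\delta2
$$
for a sufficiently large absolute constant $c$. The two failure probabilities sum to at most $\delta$. $\square$

### A.3 Proof of Theorem 1

We first analyze Algorithm 1 for $\delta\le1/24$.

**Density.** Suppose doubling is run in stages $1,\ldots,k$. Then $N_k\ge1$, because the family in stage $k$ is nonempty and has at most $N_k$ members. Since $N_0\le\Gamma^2$,
$$
\prod_{j\le k}\eta_j^{-2}=(N_0/N_k)^{1/4}\le\Gamma^{1/2}.
$$
Moreover, $\eta_i^7\le1/4$ for every $i$, so
$$
\sum_{j\le k}\frac{r_jN_j}{\eta_j}\le\sum_{j\ge1}2^{j-1}4^{-j}\log\Gamma=\tfrac12\log\Gamma .
$$
The product of the factors $\Phi$ from Proposition 2 is thus at most $\Gamma$. Every query uses a measure at most $\Gamma p$, as Section 4.1 requires.

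**Error.** Stage $j$ starts with at most $N_{j-1}$ sets. By Proposition 1, a nonpositive action is accepted with probability at most $\delta+\sum_j\delta_j+\delta\le6\delta$.

For the positive action, consider the invariant that $C_h\in\mathcal F$ and $\nu(C_h)\ge r_j$ on entry to stage $j$. Step 2 breaks it with probability at most $\delta$, and stage $j$ breaks it with conditional probability at most $2\delta_j$. While it holds, the family is nonempty, and the final test has $\nu(C_h)>r_0$. The rejection probability is therefore at most $2\delta+2\sum_j\delta_j\le6\delta$.

**Cost of one coordinate.** By (3), stage $j$ makes $O(j^42^{-j}\tau/(\delta^2\kappa))$ queries. Steps 3 and 4 together make $O(\tau/(\delta^2\kappa))$ queries.

A *coordinate test* runs Algorithm 1 for both signs of a coordinate. The two runs share the audits of Step 2, since complementing an outcome of $(i,+1)$ gives an outcome with the law of $(i,-1)$. Alternatively, a coordinate test can run $\mathrm{Pool}(p,1/\tau,\delta)$ for both signs. The cheaper option makes at most
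$$
m_0=\frac\tau\kappa\min\left\{(1+\gamma)\log_+\frac{|\mathcal H|}{N_0}+c_{\gamma,\delta},\ c_{\gamma,\delta}\tau\right\}
$$
queries, for a constant $c_{\gamma,\delta}$. Each of its two verdicts is wrong with probability at most $6\delta$.

**Selecting an action.** For $q=0$, play random signs. For $q\ge1$, we use median elimination [4] in the following form. There is $b_\gamma\ge1$ such that, given $k$ Bernoulli arms, it makes at most $b_\gamma k$ pulls and returns an arm within $1/4$ of the best mean with probability at least $1-\gamma$. Set $\delta=\gamma^2/(24b_\gamma)$.

Choose $q$ distinct coordinates uniformly at random and test each once. Let $\mathcal P$ be the set of accepted actions.

- If $|\mathcal P|=1$, select its member.
- If $|\mathcal P|\ge2$ and $b_\gamma|\mathcal P|\le\gamma q$, run median elimination on $\mathcal P$. A pull is the action's verdict in a fresh coordinate test.
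- Otherwise select any action on the chosen coordinates.

Play the selected action for all remaining rounds. The policy makes at most $(1+\gamma)qm_0\le qm$ queries for a suitable $c_\gamma$, because $(1+\gamma)^2\le1+3\gamma$.

Condition on the chosen coordinates, and suppose they include $J$. The positive action is missing from $\mathcal P$ with probability at most $6\delta\le\gamma$. The number $F$ of false acceptances has mean at most $12\delta q$, and $|\mathcal P|\ge2$ implies $|\mathcal P|\le2F$. Hence
$$
\Pr\{|\mathcal P|\ge2,\ b_\gamma|\mathcal P|>\gamma q\}\le24b_\gamma\delta/\gamma=\gamma .
$$
In median elimination, the mean of the positive action exceeds every other mean by at least $1-12\delta\ge1/2$. The policy thus selects $(J,\theta)$ with probability at least $1-3\gamma$.

**Regret.** If $J$ is not chosen, the selected action has gap exactly $\rho\Delta$. Its expected gap is therefore at most $\rho\Delta(1-q/d+6\gamma)$. Define the selection by continuing the exploration beyond round $T$ if necessary. Exploration lasts at most $qm\chi\Gamma$ rounds in expectation, each with regret at most $2\rho\Delta$. The selected action is played at most $T$ times. Adding the two contributions proves the theorem. $\square$

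### A.4 Proof of Theorem 2

Fix a policy, and let $P_0$ be its transcript law when all outcomes are fair. Fix $(J,\theta)$ until the last step. Write
$$
N=D\tau,\qquad\ell=\log K_0,\qquad k=(1-3\gamma)\ell/\kappa,\qquad\lambda=\gamma\kappa .
$$
Let $b_t$ indicate that round $t$ is one of the first $\lfloor m\rfloor$ audits of coordinate $J$. In those rounds put $\xi_t=\theta a_t(2Y_t-1)$, and otherwise put $\xi_t=0$. Under $P_0$, when $b_t=1$, $\xi_t$ is a fair sign given everything that precedes the outcome.

**Stopped likelihood ratios.** Start from $L_{h,0}=1$ and $n_{h,0}=0$. Say that $h$ is *retired* at time $t$ if $L_{h,t}\ge e^{(1-2\gamma)\ell}$ or $n_{h,t}\ge k$. Call round $t$ *typical* if
$$
\frac1N\sum_hw_h\mathbf 1\{S_t\in C_h\}\le\frac{1+\gamma}\tau(1+\bar w),\qquad\bar w=\frac1N\sum_hw_h,\tag{9}
$$
holds for both weight vectors $w_h=L_{h,t-1}$ and $w_h=L_{h,t-1}e^{\lambda n_{h,t-1}}$. Define recursively
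$$
z_{h,t}=b_t\,\mathbf 1\{S_t\in C_h,\ t\text{ is typical},\ h\text{ is not retired at }t-1\},
$$
$$
L_{h,t}=L_{h,t-1}(1+2\Delta\xi_tz_{h,t}),\qquad n_{h,t}=n_{h,t-1}+z_{h,t}.
$$
The indicator $z_{h,t}$ is determined before the outcome, so $L_{h,t}$ is a mean-one $P_0$-martingale. Let $Q_h$ have density $L_{h,T}$ with respect to $P_0$. Under $Q_h$, each state is still uniform and independent of the past. The only change is that $\xi_t=1$ has probability $1/2+\Delta$ when $z_{h,t}=1$.

**Atypical rounds are rare.** One update multiplies $L_h$ by at most $3/2$. Also $n_{h,t}\le k+1$ and $\lambda\le1/40$. Both weight vectors are therefore bounded by $w_{\max}=2K_0^{1-\gamma}$.

Given the past, $X=D^{-1}\sum_jw_{(j,S_t(j))}$ is an average of $D$ independent variables in $[0,w_{\max}]$. Its mean is $\bar w$, and the left side of (9) equals $X/\tau$. Convexity and $e^\gamma-1\le\gamma(1+\gamma)$ give
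$$
\mathbb E\exp(\gamma DX/w_{\max})\le\exp\bigl(\gamma(1+\gamma)D\bar w/w_{\max}\bigr).
$$
Thus (9) fails with conditional probability at most $e^{-\gamma D/w_{\max}}=T^{-\gamma K_0^\gamma/2}$. For large $K_0$, a union bound and $T\ge2$ yield
$$
Q_h\{\text{some round is atypical}\}\le2T^{1-\gamma K_0^\gamma/2}\le2^{2-\gamma K_0^\gamma/2}.\tag{10}
$$

**Few audits hit the true set.** Put $F_t=N^{-1}\sum_hL_{h,t}e^{\lambda n_{h,t}}$. Condition on everything before the outcome of round $t$. By (9),
$$
\mathbb E_0[1+F_t\mid\cdot\,]\le(1+F_{t-1})\left(1+b_t(e^\lambda-1)\frac{1+\gamma}\tau\right).
$$
Since $e^\lambda-1\le\lambda(1+\gamma)$, the process
$$
(1+F_t)\exp\Bigl(-\frac{\lambda(1+\gamma)^2}\tau\sum_{u\le t}b_u\Bigr)
$$
is a supermartingale. Now use $\sum_tb_t\le m$, the first bound on $m$, and $(1+\gamma)^2(1-6\gamma)\le1-4\gamma$. They give $\mathbb E_0F_T\le2e^{\gamma(1-4\gamma)\ell}$, and hence
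$$
\frac1N\sum_hQ_h\{n_{h,T}\ge k\}\le e^{-\lambda k}\,\mathbb E_0F_T\le2e^{-\gamma^2\ell}.\tag{11}
$$

**The true likelihood ratio stays small.** Under $Q_h$, the process $\log L_{h,t}-\kappa n_{h,t}$ is a mean-zero martingale. By (3), its terminal variance is at most $3\kappa(k+1)\le3(\ell+1)$. Also $\kappa n_{h,T}\le(1-3\gamma)\ell+1$. For $\gamma\ell>1$, Chebyshev's inequality gives
$$
Q_h\{L_{h,T}\ge e^{(1-2\gamma)\ell}\}\le\frac{3(\ell+1)}{(\gamma\ell-1)^2}.\tag{12}
$$
Let $B_h$ be the event that some round is atypical or that $h$ is ever retired. A retired index stays retired. Thus (10)–(12) show that, for a sufficiently large $K_\gamma$,
$$
\frac1N\sum_hQ_h(B_h)\le\gamma.\tag{13}
$$

**The stopped mixture is close to the null.** The mixture $Q=N^{-1}\sum_hQ_h$ has density $\bar L_T$, where $\bar L_t=N^{-1}\sum_hL_{h,t}$. The increments of $\bar L_t$ have $P_0$-mean zero given everything before the outcome. By (9),
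$$
|\bar L_t-\bar L_{t-1}|\le4\Delta b_t(1+\bar L_{t-1})/\tau .
$$
Therefore $(1+\bar L_t)^2\exp(-16\Delta^2\tau^{-2}\sum_{u\le t}b_u)$ is a supermartingale with initial value $4$. The second bound on $m$ gives $\operatorname{Var}_0(\bar L_T)\le4(e^{\gamma^2/2}-1)\le4\gamma^2$. It follows that
$$
\operatorname{TV}(Q,P_0)=\tfrac12\mathbb E_0|\bar L_T-1|\le\gamma.\tag{14}
$$

**From testing to regret.** Let $E_J$ be the event that coordinate $J$ receives at most $m$ audits. Write $R^{J,\theta}$ for the functional (1), which does not depend on $h$. On $E_J\setminus B_h$, the variable $L_{h,T}$ equals the actual likelihood ratio of environment $(h,J,\theta)$ against $P_0$. By (13) and (14),
$$
\frac1N\sum_h\mathbb E_{h,J,\theta}[R_T]\ \ge\ \frac1N\sum_h\mathbb E_{Q_h}\bigl[R^{J,\theta}\mathbf 1_{E_J\setminus B_h}\bigr]\ \ge\ \mathbb E_0\bigl[R^{J,\theta}\mathbf 1_{E_J}\bigr]-4\gamma\rho\Delta T.
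$$
On every path, $R^{J,+1}+R^{J,-1}=2\rho\Delta T$, and at most $\lfloor M/m\rfloor$ of the events $E_J$ fail. Averaging over $(J,\theta)$ shows that the Bayes regret is at least $\rho\Delta T(1-\lfloor M/m\rfloor/d-4\gamma)$. The maximum over environments is no smaller. $\square$

### A.5 Proofs of Theorems 3 and 4

For the upper bounds, apply Theorem 1 with $p=\mu$, $\chi=1$, and $\Gamma=\sqrt T$. Both horizon assumptions give $\Gamma\ge\max\{\tau,3\}$, and $|\mathcal H|/(\tau\log\Gamma)\le2K$. Thus, with
$$
\bar m=\frac\tau\kappa\min\{(1+3\gamma)\log_+(2K)+c_\gamma,\ c_\gamma\tau\},
$$
the choice $q=\min\{d,\lfloor M/\bar m\rfloor\}$ gives
$$
\bar R_{N,\tau}(M)\le\left[1-\frac{\lfloor M/\bar m\rfloor}d\right]_++6\gamma+\frac{2d\bar m}{\sqrt T}.\tag{15}
$$
For the lower bounds, use $\mathfrak A_{D,\tau}$ with $D=\lfloor N/\tau\rfloor$. Then $K/2\le K_0\le K$.

**Theorem 3.** Take $\gamma=\varepsilon/12$ in (15). By (3), $2d\bar m\le c_\gamma d\tau^2/\Delta^2$, so the last term is at most $\varepsilon/2$ when $c_\varepsilon$ is large enough. Hence $M_\varepsilon\le\lceil d\bar m\rceil=O_\varepsilon(\Psi)$.

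For the converse, take $\gamma=(1-\varepsilon)/10$. If $K<2K_\gamma$, then $\Psi=O_\varepsilon(d\tau/\Delta^2)$, while (2) gives $M_\varepsilon\ge3(1-\varepsilon)^2d\tau/(16\Delta^2)$. If $K\ge2K_\gamma$, apply Theorem 2 with the largest permitted $m$. It gives $M_\varepsilon\ge\frac35(1-\varepsilon)dm$, and $dm=\Omega_\varepsilon(\Psi)$ by (3).

**Theorem 4.** Take $\gamma=\varepsilon/20$. Since $K\to\infty$, eventually $\bar m\le(1+4\gamma)m_\star\le m_\star/(1-\varepsilon)$. Also $d\bar m/\sqrt T=O(\tau^{-1}\log K)\to0$. The upper bound follows from (15).

For the lower bound, take $m=(1-7\gamma)m_\star\ge m_\star/(1+\varepsilon)$. We have $\log K_0\sim\log K$ and $m\Delta^2/\tau^2\le(\log K)/(2\tau)\to0$, so this $m$ eventually satisfies both conditions of Theorem 2. That theorem and the nonnegativity of regret prove the claim. None of these conditions involves $M$, so the bounds hold for all $M$ simultaneously. $\square$
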